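# The critical degree for the quadratic deviation of density estimates on spheres: an arcsine law for the variance

Claude

*Autonomous unpublished manuscript*

**Summary.** — We study the quadratic deviation of the spherical harmonic density estimate of degree $n$, built from $N$ observations on $S^d$. Let $d\to\infty$ at any rate, and let the density stay between two positive constants. Then the central limit theorem holds with its usual variance if and only if $n\le(1+o(1))\frac d2(N^{2/d}-1)$. Above this degree the deviation is still asymptotically Gaussian, but with a smaller variance, which for the uniform density is given by an arcsine formula. The same critical degree is sharp for the class of all Sobolev tests of uniformity. For fixed $d\ge2$, a fixed bounded density and $n\to\infty$, normality holds exactly when $n=o(N^{2/d})$, and a stable law of index $2d/(d+1)$ appears when $n/N^{2/d}\to\infty$.

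## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent points of the unit sphere $S^d\subset\mathbb R^{d+1}$, $d\ge2$, with a common bounded density $f$ relative to the uniform probability $\mu$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$. The spherical harmonics of degree at most $n$, where $n\ge 1$, span a space of dimension
$$D=\binom{n+d}{d}+\binom{n+d-1}{d}.$$
Let $K(x\cdot y)$ be the kernel of the orthogonal projection on this space, and $f_n$ the projection of $f$. The orthogonal series estimate and its centered quadratic deviation are
$$\hat f_{n,N}(x)=\frac1N\sum_{i=1}^NK(X_i\cdot x),\qquad Q_N=\frac{N\|\hat f_{n,N}-f_n\|^2-D}{\sqrt D}.$$
The error $\|\hat f_{n,N}-f\|^2$ differs from $\|\hat f_{n,N}-f_n\|^2$ by a non-random term.

León [10] proved a central limit theorem for such deviations in a general orthonormal system, by comparing the estimate with a Gaussian vector. In our notation his conclusion reads
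$$W\text{-}\lim\ Q_N/\sigma=\mathcal N(0,1),\qquad \sigma^2=\frac2D\,\mathbb E K(X_1\cdot X_2)^2,\tag{1.1}$$
where $W\text{-}\lim$ denotes the limit in law. He applied it to the uniform density on $S^2$, with $n=N^\alpha$ and $\alpha<1/7$.

Our purpose is to find exactly where (1.1) ceases to hold, and what replaces it. The degree, the dimension and the density may depend on $N$. Put
$$n_c=\frac d2\big(N^{2/d}-1\big),\qquad \kappa=\sqrt{\frac{n_c(n_c+d)}{n(n+d)}},\qquad v=\frac2\pi\arcsin\min(1,\kappa).\tag{1.2}$$
We always have $n_c\ge\log N$. Moreover $n_c=N-1$ on $S^2$, and $n_c\sim\log N$ when $d/\log N\to\infty$.

Suppose that $d\to\infty$. In Section 3 we show that, for densities between two positive constants, (1.1) holds if and only if $\limsup n/n_c\le1$. For the uniform density we obtain
$$W\text{-}\lim\ Q_N/\sqrt{2v}=\mathcal N(0,1)\quad\text{for every sequence of degrees,}$$
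although $\operatorname{Var}Q_N\to2$. In Section 4 we show, for uniform samples, that no reweighting of the harmonics can destroy the usual limit when $\limsup n/n_c<1$. Section 5 treats fixed dimension. In particular, the exact range in León's example is $n=o(N)$.

The earlier results known to us give sufficient conditions for normality of these statistics. General ones are due to Hall [7], de Jong [3], and Peng and Schick [14]; for Gaussian approximation on balls see Fang and Koike [5] and Naumov et al. [12]. Robins, Li, Tchetgen Tchetgen and van der Vaart [15] reach $o(N^2)$ terms for trigonometric and wavelet U-statistics. On spheres of growing dimension, Paindaveine and Verdebout [13] treat statistics of degrees one and two with no restriction on the growth of $d$. Ebner, García-Portugués and Meintanis [4] treat more general Sobolev statistics. To our knowledge, neither the critical degree nor the limit laws beyond it have been determined before.

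We replace the $\binom N2$ inner products of the sample by independent variables, and then locate the mass of $K^2$. Above the critical degree, part of this mass lies at angles that the sample does not attain. This mechanism is familiar from sums of random exponentials [1], and the extreme angles were studied by Cai, Fan and Jiang [2]. What is particular to $K$ is that its mass is spread over the whole range of attained angles, so that the limit stays Gaussian.

## 2. ASSOCIATED INDEPENDENT VARIABLES

All limits are taken as $N\to\infty$, and $C$ denotes constants independent of $N$. Put $M=\binom N2$, $d\nu=f\,d\mu$ and $t=X_1\cdot X_2$. The subscript $0$ refers to $f=1$. Under $\mathbb P_0$ the density of $t$ is
$$c_d(1-t^2)^{d/2-1},\qquad c_d=\frac{\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2)},$$
and $c_d\sim\sqrt{d/2\pi}$ as $d\to\infty$. For $\varphi\ge0$,
$$(\inf f)^2\,\mathbb E_0\varphi(t)\le\mathbb E\varphi(t)\le\|f\|_\infty^2\,\mathbb E_0\varphi(t).\tag{2.1}$$

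For a real polynomial $k$, let $\|k\|_{op}$ be the norm of the operator on $L^2(\mu)$ with kernel $k(x\cdot y)$. Define $\bar k(x)=\int k(x\cdot y)\,d\nu(y)$ and
$$h(x,y)=k(x\cdot y)-\bar k(x)-\bar k(y)+\mathbb Ek(t),\qquad U(k)=\sum_{i<j}h(X_i,X_j).$$
We have $\|K\|_{op}=1$, $\bar K=f_n$ and $|K|\le K(1)=\mathbb E_0K^2=D$. Expanding the square gives
$$N\|\hat f_{n,N}-f_n\|^2=D+\frac2NU(K)+\|f_n\|^2-\frac2N\sum_if_n(X_i).$$
Both $\|f_n\|^2$ and $\mathbb E|f_n(X_1)|$ are at most $\|f\|^2\le\|f\|_\infty$. Hence, if $\|f\|_\infty=O(1)$,
$$Q_N=U\Big(\frac{2K}{N\sqrt D}\Big)+O_P(D^{-1/2}).\tag{2.2}$$

Put $\Theta(z)=e^{iz}-1-iz$ and $\psi(z)=\min(z^2,|z|)$. Both $|\Theta(z)|$ and $|e^{iz}-1|^2$ are at most $2\psi(z)$.

The next statement compares $U(k)$ with a centered sum of $M$ independent copies of $k(t)$. Results of this kind go back to Jammalamadaka and Janson [8]. We prove the form that we need.

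**Theorem 2.1.** — *Let $k=k_N$, and suppose that*
$$\|f\|_\infty=O(1),\qquad N\|k\|_{op}\to0,\qquad N^2\,\mathbb E_0\psi(k(t))=O(1).$$
*Then, for every real $s$,*
$$\mathbb Ee^{isU(k)}=\exp\{M\,\mathbb E\Theta(sk(t))\}+o(1).$$

*Proof.* — The hypotheses also hold for $sk$, so we take $s=1$. By rotation invariance, $\sup_x\int\psi(k(x\cdot y))\,d\nu(y)\le CN^{-2}$. Since $|z|\le\psi(z)^{1/2}+\psi(z)$, this gives $\sup|\bar k|\le C/N$. Using $\psi(z+z')\le4\psi(z)+4\psi(z')$, we obtain
$$\sup_x\int\psi(h(x,y))\,d\nu(y)\le CN^{-2}.\tag{2.3}$$

On $L^2(\nu)$, the operator with kernel $k$ has norm at most $\|f\|_\infty\|k\|_{op}=o(1/N)$. The same bound holds for $h$, which is its compression to the functions of mean zero. It also holds for $\|\bar k\|_{L^2(\nu)}$.

Let $w=e^{ih}-1=ih+\Theta(h)$. By (2.3) and Schur's test, $w$ has operator norm $o(1/N)$ on $L^2(\nu)$. By (2.3), its Hilbert–Schmidt norm is $O(1/N)$. Define
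$$g(y)=\int e^{ih(x,y)}d\nu(x),\qquad \phi=\int g\,d\nu,$$
$$q(y,y')=\int w(x,y)\overline{w(x,y')}\,d\nu(x)-(g(y)-1)\overline{(g(y')-1)}.$$
As $h$ is centered in each variable, $g-1=O(N^{-2})$ uniformly. The preceding bounds give
$$\sup|q|=O(N^{-2}),\qquad \|q\|_{L^2(\nu\otimes\nu)}=o(N^{-2}),\qquad \iint q\,d\nu\,d\nu=\int|g-\phi|^2d\nu=O(N^{-4}).$$

For $1\le j<N$ let $Y_j=\int\prod_{l\le j}e^{ih(X_l,y)}d\nu(y)$. Uniformly in $j$,
$$\mathbb EY_j=\int g^jd\nu=1+j(\phi-1)+O(N^{-2})=\phi^j+O(N^{-2}),$$
$$\mathbb E|Y_j-\mathbb EY_j|^2=\iint\Big[\big(g(y)\overline{g(y')}+q(y,y')\big)^j-\big(g(y)\overline{g(y')}\big)^j\Big]d\nu(y)\,d\nu(y').$$
Both numbers raised to the power $j$ are $1+O(N^{-2})$. The integrand is therefore $jq+O(|q|)$, and the integral is $o(N^{-2})$. Thus $\mathbb E|Y_j-\phi^j|=o(1/N)$ uniformly in $j$.

Let $\chi_j=\mathbb E\exp\{i\sum_{l<l'\le j}h(X_l,X_{l'})\}$. Integrating out $X_{j+1}$ gives $\chi_{j+1}=\phi^j\chi_j+o(1/N)$. Since $|\phi|\le1$,
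$$\chi_N=\phi^M+o(1)=\exp\{M\,\mathbb E\Theta(h(X_1,X_2))\}+o(1).$$
Finally,
$$|\Theta(h)-\Theta(k)|\le|h-k|\,|e^{ik}-1|+(h-k)^2/2.$$
Here $\mathbb E(h-k)^2\le9\|\bar k\|_{L^2(\nu)}^2=o(N^{-2})$ and $\mathbb E|e^{ik}-1|^2=O(N^{-2})$. So $h$ may be replaced by $k$ in the exponent. ∎

**Corollary 2.2.** — *Suppose that $\|f\|_\infty=O(1)$ and $N\|k\|_{op}\to0$. Suppose also that there are Borel sets $G=G_N\subset[-1,1]$ with*
$$\sup_G|k|\to0,\qquad N^2\mathbb E_0[k^2;G]=O(1),\qquad N^2\mathbb E_0[\psi(k);G^c]\to0.\tag{2.4}$$
*Then $\mathbb Ee^{isU(k)}=\exp\{-\tfrac12s^2M\,\mathbb E[k^2;G]\}+o(1)$.*

*Proof.* — Use $\Theta(z)=-z^2/2+O(|z|^3)$ on $G$ and $|\Theta|\le2\psi$ on $G^c$, together with (2.1). ∎

## 3. MAIN THEOREM

We work in the variable $u$ defined by $t=\tanh u$. Under $\mathbb P_0$ it has density $p(u)=c_d\cosh^{-d}u$. The mass of $K^2$ is described by the probability density
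$$m(u)=K(\tanh u)^2p(u)/D.$$
Put $\rho=n+d/2$ and $\omega=\sqrt{n(n+d)}$. Define $u_*,u_N>0$ by
$$\cosh u_*=1+2n/d,\qquad \cosh u_N=N^{2/d}=1+2n_c/d.$$
Then
$$\sinh u_*=\frac{2\omega}d,\qquad\tanh u_*=\frac\omega\rho,\qquad\kappa=\frac{\sinh u_N}{\sinh u_*},\qquad \frac{\rho^2}{d\omega^2}\le\frac1d+\frac1{4n}.\tag{3.1}$$

Arcsine laws for orthogonal polynomials with varying parameters are well known; see for instance [9]. We need one with a small *relative* error on short intervals, and with no relation between $n$ and $d$. The proof uses an approximately conserved energy, as in the classical methods of Sonin and Liouville–Green.

**Lemma 3.1.** — *Let $n\to\infty$ and $d\to\infty$, and fix $0<a<1$. Uniformly for $y>0$ with $\sinh y\le a\sinh u_*$,*
$$m(\pm y)\le C\,\frac{\cosh y}{\sinh u_*},\tag{3.2}$$
$$\int_{-y}^ym(u)\,du=\frac2\pi\arcsin\Big(\frac{\sinh y}{\sinh u_*}\Big)\Big\{1+o(1)+O\Big(\frac1{\omega\tanh y}\Big)\Big\}.\tag{3.3}$$
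*The constants depend only on $a$.*

*Proof.* — Let $C_j^\lambda$ be the Gegenbauer polynomials with $\lambda=(d+1)/2$. We use the identities in [16, §4.7]. The kernel of the harmonics of degree $j$ is
$$Z_j=\frac{j+\lambda-1}{\lambda-1}C_j^{\lambda-1}=C_j^\lambda-C_{j-2}^\lambda,$$
so that $K=C_n^\lambda+C_{n-1}^\lambda$. Moreover
$$(1-t^2)(C_n^\lambda)'=-ntC_n^\lambda+(n+d)C_{n-1}^\lambda,\qquad (1-t^2)(C_{n-1}^\lambda)'=(n+d)tC_{n-1}^\lambda-nC_n^\lambda.$$
Put
$$A=\sqrt n\,C_n^\lambda(t)\cosh^{-d/2}u,\qquad B=\sqrt{n+d}\,C_{n-1}^\lambda(t)\cosh^{-d/2}u,\qquad\tau=\rho t/\omega.$$
For the rest of this proof, primes denote derivatives in $u$. We have $A'=\omega(B-\tau A)$ and $B'=\omega(\tau B-A)$. Therefore $R=A^2+B^2$, $V=A^2-B^2$ and $H=2AB$ satisfy
$$R'=-2\omega\tau V,\qquad H'=-2\omega V,\qquad V'=2\omega(H-\tau R),\qquad R^2=V^2+H^2.\tag{3.4}$$
Also $R>0$, because $(A,B)$ is a nonzero solution of a linear system. By parity, $H(0)=0$ and
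$$m(u)+m(-u)=\frac{2c_d\rho}{D\omega^2}\Big(R+\frac d{2\rho}V\Big).\tag{3.5}$$

We first compute the normalization. Let $j=\lfloor n/2\rfloor$. Since $|C_{2j}^\lambda(0)|=\Gamma(\lambda+j)/(j!\,\Gamma(\lambda))$, the duplication formula gives
$$\beta:=\frac{C_{2j}^\lambda(0)^2}{\binom{2j+d}{d}}=\frac{\Gamma(\lambda+j)\,\Gamma(\lambda+\frac12)\,\Gamma(j+\frac12)}{\sqrt\pi\,\Gamma(\lambda+j+\frac12)\,\Gamma(\lambda)\,\Gamma(j+1)}\sim\frac{\sqrt{2d/\pi}}{\omega}.$$
For either parity of $n$ we have $R(0)=n\beta\binom{n+d}d$. Also $D=\frac{2\rho}{n+d}\binom{n+d}d$. Hence
$$\frac{2c_d\rho}{D\omega^2}R(0)=c_d\beta\sim\frac{2}{\pi\sinh u_*}.\tag{3.6}$$

Now let $0\le u\le y$, and put
$$\zeta=\frac{\sinh u}{\sinh u_*},\qquad\gamma=\sqrt{1-\tau^2}=\frac{\sqrt{1-\zeta^2}}{\cosh u},\qquad\eta=\frac{\tau'}{2\omega\gamma^3}=\frac{\rho\cosh u}{2\omega^2(1-\zeta^2)^{3/2}}.$$
The function $\eta$ is increasing. It tends to zero uniformly, by (3.1) and $\cosh u\le2\rho/d$.

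Consider the energy $I=(R-\tau H)/\gamma>0$. From (3.4),
$$I'=-\eta V',\qquad\gamma^2(I^2-V^2)=(H-\tau R)^2.$$
In particular $|V|\le I$. Once $\eta\le1/2$, the function $F=I+\eta V$ satisfies $|F'|=\eta'|V|\le2\eta'F$. So $|\log(F(u)/F(0))|\le2\eta(u)$, and
$$I(u)=R(0)(1+o(1))\quad\text{uniformly.}\tag{3.7}$$
Since $(1-\tau)R\le\gamma I$, we get
$$R\le2I/\gamma\le CR(0)\cosh u.$$
With (3.5) and (3.6), this proves (3.2).

For (3.3) we use the identity
$$R=\frac I\gamma+\frac{\tau}{2\omega\gamma^2}V'.$$
The coefficient of $V'$ increases from $0$ and is at most $\eta\sinh u$. Integrating by parts and using $|V|\le I$, we see that the second term has integral $o(R(0)\sinh y)$ over $[0,y]$. For the first term we use (3.7) and
$$\int_0^y\frac{du}\gamma=\sinh u_*\arcsin\zeta(y)\ge\sinh y.$$
Consequently
$$\int_0^yR\,du=R(0)\sinh u_*\arcsin\zeta(y)\,(1+o(1)).$$
On the other hand,
$$\Big|\int_0^yV\,du\Big|=\frac{|H(y)|}{2\omega}\le\frac{CR(0)\sinh y}{\omega\tanh y}.$$
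Substituting in (3.5) and using (3.6) gives (3.3). ∎

Put $t_N=\tanh u_N=\sqrt{1-N^{-4/d}}$, and define the truncated variance
$$\tilde\sigma^2=\frac2D\,\mathbb E\big[K(t)^2;\ |t|\le t_N\big].$$

**Theorem 3.2.** — *Let $d\to\infty$ at any rate, and let $n=n(N)\ge1$ be arbitrary. Suppose that $f$ lies between two positive constants independent of $N$. Then*
$$W\text{-}\lim\ Q_N/\tilde\sigma=\mathcal N(0,1).$$
*Moreover, with $v$ as in (1.2),*
$$\mathbb E_0\big[K(t)^2;\ |t|\le t_N\big]\sim Dv.\tag{3.8}$$
*In particular, if $\|f-1\|_\infty\to0$, then $W\text{-}\lim Q_N/\sqrt{2v}=\mathcal N(0,1)$.*

*Proof.* — Put
$$k=\frac{2K}{N\sqrt{Dv}},\qquad L=dt_N^2\ge\tfrac12\min(d,4\log N)\to\infty.$$
Since $v\ge\frac2\pi\min(1,n_c/n)$ and $D\ge n+d$, we have $Dv\ge\frac2\pi\min(d,\log N)\to\infty$. Thus $N\|k\|_{op}\to0$, and (2.2) gives $Q_N/\sqrt v=U(k)+o_P(1)$.

We shall prove (3.8) and find sets $G\subset[-t_N,t_N]$ which satisfy (2.4) and $\mathbb E_0[K^2;G]\sim Dv$. By (2.1), it will follow that
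$$M\,\mathbb E[k^2;G]=\tilde\sigma^2/v+o(1),$$
and that $\tilde\sigma^2/v$ stays between two positive constants. Corollary 2.2 then gives the first assertion. The last assertion follows from (2.1) and (3.8).

Passing to subsequences, it suffices to consider three cases. We repeatedly use the identity $k^2=4m/(vN^2p)$.

*Case 1: $\kappa\to\kappa_0\in[0,1)$.* Here $n>n_c$ eventually, so $n\to\infty$. Take $G=[-t_N,t_N]$. As $\omega t_N\ge\sqrt L\to\infty$, formula (3.3) with $y=u_N$ gives (3.8). This also gives the second condition in (2.4).

Fix $a\in(\kappa_0,1)$ and define $y$ by $\sinh y=a\sinh u_*$, so that $y>u_N$ eventually. Put $r(u)=\cosh u/\cosh u_N$. Then $N^2p=c_dr^{-d}$. By (3.2) and $v\ge2\kappa/\pi$, we have $m/v\le Cr/t_N$ on $[-y,y]$. Hence
$$k^2\le CL^{-1/2}r^{d+1}\qquad(|u|\le y).\tag{3.9}$$
Since $r\le1$ on $G$, this proves $\sup_G|k|\to0$.

For $u\ge u_N$ we have $(\log r)'\ge t_N$. Therefore (3.9) gives
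$$N^2\mathbb E_0\big[|k|;\ u_N<|u|\le y\big]\le CL^{-1/4}\sqrt d\int_{u_N}^\infty r^{-(d-1)/2}du\le CL^{-3/4}.$$
In the same way, $N^2\mathbb P_0(|u|>y)\le CL^{-1/2}r(y)^{-d}$. The weighted inequality of arithmetic and geometric means gives
$$r(y)^2=1-t_N^2+t_N^2(a/\kappa)^2\ge(a/\kappa)^{2t_N^2}.$$
So $r(y)^{-d}\le(\kappa/a)^L\le Cv$ for large $N$. Since $N^2\mathbb E_0k^2=4/v$, the Cauchy–Schwarz inequality yields
$$N^2\mathbb E_0\big[|k|;\ |u|>y\big]\le CL^{-1/4}.$$
As $\psi(k)\le|k|$, the last condition in (2.4) holds.

In the two remaining cases $v\to1$. It is then enough to find $G\subset[-t_N,t_N]$ such that
$$\sup_G|k|\to0,\qquad\mathbb E_0[K^2;G]/D\to1.\tag{3.10}$$
Indeed, (3.10) implies (3.8), and it implies (2.4) because $\psi(k)\le k^2$.

*Case 2: $\liminf\kappa\ge1$ and $n\to\infty$.* Fix $a\in(0,1)$ and define $y$ as before. Now $y<u_N$ eventually. Since $\omega\tanh y\ge a\omega^2/\rho\ge an$, formula (3.3) gives
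$$\int_{-y}^ym\,du\to\frac2\pi\arcsin a.$$
On $[-y,y]$ we have $N^2p\ge c_d$. So (3.2) and (3.1) give
$$k^2\le\frac{C}{\sqrt d\,\tanh u_*}\le C\Big(\frac1d+\frac1{4n}\Big)^{1/2}\to0.$$
Letting $a=a_N$ increase to $1$ slowly enough, we obtain (3.10) with $G=\{|u|\le y\}$.

*Case 3: $n$ is constant.* Then $v=1$ eventually. Under $\mathbb P_0$, the moments of $\sqrt d\,t$ converge to those of a standard Gaussian variable. Equivalence of norms on the polynomials of degree at most $n$ therefore gives $\mathbb E_0K^4\le C(\mathbb E_0K^2)^2=CD^2$.

Take $G=\{|t|\le t_N,\ K^2\le ND\}$. On $G$ we have $k^2\le4/N$. Since $\mathbb E_0t^2=1/(d+1)$, Markov's inequality gives $\mathbb P_0(G^c)\le1/L+1/N$. Now (3.10) follows from the Cauchy–Schwarz inequality. ∎

**Corollary 3.3.** — *Let $d\to\infty$, and let $f$ lie between two positive constants independent of $N$. Then (1.1) holds if and only if*
$$\limsup\ \frac{2n}{d\,(N^{2/d}-1)}\le1.$$

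*Proof.* — By Theorem 3.2, (1.1) is equivalent to $\tilde\sigma/\sigma\to1$. By (2.1), $\sigma^2$ lies between two positive constants. Likewise $\sigma^2-\tilde\sigma^2$ lies between two positive constant multiples of
$$\mathbb E_0[K^2;|t|>t_N]/D=1-v+o(1).$$
Hence (1.1) is equivalent to $v\to1$, that is, to $\liminf\kappa\ge1$. Finally, $\kappa$ lies between $n_c/n$ and $\sqrt{n_c/n}$. ∎

## 4. EXAMPLES AND APPLICATIONS

In this section $f=1$ and $d\to\infty$.

**a) The test of uniformity.** The test based on (1.1) rejects when $Q_N>\sqrt2\,z_\alpha$. Here $\Phi(z_\alpha)=1-\alpha$, and $\Phi$ is the standard normal distribution function. By Theorem 3.2, the true level of this test is
$$1-\Phi(z_\alpha/\sqrt v)+o(1).$$
For instance, let $d/\log N\to\infty$ and $n\sim c\log N$ with $c\ge1$. Then
$$W\text{-}\lim\ Q_N=\mathcal N\Big(0,\ \frac4\pi\arcsin\frac1{\sqrt c}\Big).$$
When $c=2$, half of the variance is lost, and a nominal level of 5% becomes about 1%.

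This also marks the limit of the method of [10]. The Gaussian vector with the covariance of $\sqrt N(\hat f_{n,N}-1)$ has squared norm $\chi^2_{D-1}$. The Kolmogorov distance between the two squared norms is therefore
$$\sup_z|\Phi(z/\sqrt v)-\Phi(z)|+o(1).$$
If $\limsup n/n_c>1$, this does not tend to zero, although each squared norm is asymptotically normal.

**b) Arbitrary weights.** Up to an affine change, the Sobolev statistics of Giné [6] of degree at most $n$ have the form
$$S_N=\frac{\sum_{i<j}P(X_i\cdot X_j)}{\sqrt{M\,\mathbb E_0P^2}},\qquad P=\sum_{l=1}^nw_lZ_l\ne0.$$
They have mean $0$ and variance $1$. By Corollary 3.3, equal weights fail to give a standard normal limit when $\limsup n/n_c>1$. The next theorem shows that, to first order, no choice of weights fails earlier.

**Theorem 4.1.** — *Let $f=1$, $d\to\infty$ and $\limsup n/n_c<1$. Then $W\text{-}\lim S_N=\mathcal N(0,1)$ for all real weights $w_l=w_l(N)$, not all zero.*

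The proof rests on a restricted range inequality, of the kind studied by Freud and by Mhaskar and Saff [11].

*Proof.* — Normalize so that $\mathbb E_0P^2=1$. Each space of harmonics of positive degree has dimension at least $d+1$, so $\|P\|_{op}\le(d+1)^{-1/2}$. By Corollary 2.2 with $k=P/\sqrt M$, it suffices to find $G$ such that
$$\mathbb E_0[P^2;G^c]\to0,\qquad\sup_GP^2=o(N^2).\tag{4.1}$$
Fix $\delta>0$ with $n\le(1-4\delta)n_c$ for large $N$. Put $b=2n_c/d$ and $j=\lfloor\delta n_c\rfloor$. Define $y_1,y_2>0$ and $G$ by
$$\cosh y_1=1+(1-2\delta)b,\qquad\cosh y_2=1+(1-\delta)b,\qquad G=\{|u|\le y_2\}.$$

Consider the Gauss quadrature with $n+j+1$ nodes for the law of $t$. It has positive weights and is exact up to degree $2(n+j)+1$. Its nodes are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $a_1,\dots,a_{n+j}$, where
$$a_l^2=\frac{l(l+d-2)}{(2l+d-1)(2l+d-3)}.$$
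For $d>3$,
$$1-4a_l^2=\frac{(d-1)(d-3)}{(2l+d-1)(2l+d-3)}\ge\Big(1+\frac{2l}{d-3}\Big)^{-2}.$$
Since $n+j\le(1-3\delta)n_c$, for large $N$ every node has modulus at most $2\max a_l\le\tanh y_1$. Writing $T_j$ for the Chebyshev polynomial, we deduce
$$\mathbb E_0\big[P^2\,T_j(t/\tanh y_1)^2\big]\le1,\qquad\mathbb E_0[t^2P^2]\le t_N^2.\tag{4.2}$$

The ratio $\xi=\tanh y_2/\tanh y_1$ satisfies
$$\xi^2-1=\frac{\cosh^2y_2-\cosh^2y_1}{\sinh^2y_1\cosh^2y_2}\ge\frac\delta{(1+b)^2}.$$
Also $j/(1+b)\to\infty$, since $n_c\to\infty$ and $d\to\infty$. Thus $T_j(\xi)\ge1+j^2(\xi-1)\to\infty$. By (4.2), $\mathbb E_0[P^2;G^c]\le T_j(\xi)^{-2}\to0$.

We turn to the second condition in (4.1). The Gegenbauer differential equation gives
$$\mathbb E_0[(1-t^2)P'(t)^2]\le n(n+d-1)\le\Big(\frac d2\sinh u_N\Big)^2.$$
Integrate the derivative of $c_dP(t)^2(1-t^2)^{d/2}$ over $[0,1]$. With (4.2) and the Cauchy–Schwarz inequality, this yields
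$$c_dP(0)^2\le d\sinh u_N+dt_N\le2d\sinh u_N.$$
The function $(1-t^2)^{(d-1)/2}$ decreases as $|t|$ increases. Integrating from $0$ to any $t_0\in(-1,1)$, we therefore get
$$c_dP(t_0)^2(1-t_0^2)^{(d-1)/2}\le c_dP(0)^2+2\,\mathbb E_0\big[|PP'|\sqrt{1-t^2}\big]\le3d\sinh u_N.$$
Finally,
$$\frac{\cosh y_2}{\cosh u_N}=1-\frac{\delta b}{1+b}\le1-\frac{\delta t_N^2}2.$$
With $L=dt_N^2$ and $N^2=\cosh^du_N$, we conclude that
$$\sup_G\frac{P^2}{N^2}\le C\sqrt L\,\Big(\frac{\cosh y_2}{\cosh u_N}\Big)^{d-1}\le C\sqrt L\,e^{-\delta L/4}\to0.\qquad∎$$

**Note.** — Fourth moment conditions, such as the one in [7], do not reach $n_c$. For fixed $n$ and $d\to\infty$, the polynomial $K(z/\sqrt d)/\sqrt D$ tends to the normalized Hermite polynomial of degree $n$. The fourth Gaussian moment of that polynomial is
$$\sum_{i+j+l=n}\Big(\frac{n!}{i!\,j!\,l!}\Big)^2\ge9^n\Big/\binom{n+2}2.$$
Take $n=\lfloor\log N\rfloor$ and let $d$ grow fast enough. Since $9>e^2$, we then have $\mathbb E_0K^4/(N^2D^2)\to\infty$. Yet (1.1) holds, by Corollary 3.3.

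## 5. ASYMPTOTIC BEHAVIOUR IN FIXED DIMENSION

When $d$ is fixed, the closest pairs of observations can make a non-negligible contribution. Put
$$\ell=nN^{-2/d},\qquad g_d=2^{(d+3)/2}\,\Gamma(1+d/2)/\sqrt{d!}.$$
With $J$ denoting the Bessel functions, define
$$\Psi_\ell(s)=\frac{c_d}2\int_0^\infty\Theta\big(s\,g_d\sqrt\ell\,z^{-d/2}J_{d/2}(\ell z)\big)\,z^{d-1}dz,$$
$$\Lambda_d=\frac{c_d}2\int_0^\infty\Big\{1-J_0\big(\sqrt{2/\pi}\,g_d\,z^{-(d+1)/2}\big)\Big\}z^{d-1}dz\in(0,\infty).$$
Part (i) below corresponds to the range $D=o(N^2)$ of [15], and is included to complete the classification.

**Theorem 5.1.** — *Fix $d\ge2$ and a bounded density $f$, and let $n\to\infty$.*

*(i) If $\ell\to0$, then $\sigma^2\to2\|f\|^2$ and (1.1) holds.*

*(ii) If $\ell\to\ell_0\in(0,\infty)$, then $\sqrt\ell\,Q_N$ converges to the non-Gaussian law with characteristic function $\exp\{\|f\|^2\Psi_{\ell_0}(s)\}$.*

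*(iii) If $\ell\to\infty$, then $\sqrt\ell\,Q_N$ converges to the symmetric stable law with characteristic function $\exp\{-\Lambda_d\|f\|^2|s|^{2d/(d+1)}\}$.*

*Consequently, $Q_N$ has a nondegenerate Gaussian limit under some deterministic centering and scaling if and only if $n=o(N^{2/d})$.*

*Proof.* — Write $t=\cos\theta$. The density of $\theta$ is $c_d\,a_f(\theta)\sin^{d-1}\theta$, where $a_f(\theta)$ is the scalar product of $f$ with its spherical mean at distance $\theta$. These means are contractions of $L^2(\mu)$, and they tend strongly to the identity as $\theta\to0$. So $a_f$ is bounded, and $a_f(\theta)\to\|f\|^2$ as $\theta\to0$.

By the reproducing property, $K$ is orthogonal to the polynomials of lower degree for the weight $(1-t)(1-t^2)^{d/2-1}$. Hence $K=DP_n/P_n(1)$, where $P_n$ is the Jacobi polynomial with parameters $(d/2,d/2-1)$. We have $D\sim2n^d/d!$ and $P_n(1)\sim n^{d/2}/\Gamma(1+d/2)$.

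We use two classical estimates [16, Theorems 7.32.2 and 8.21.12]:
$$|P_n(\cos\theta)|\le Cn^{-1/2}\theta^{-(d+1)/2}(\pi-\theta)^{-(d-1)/2}\qquad(0<\theta<\pi),\tag{5.1}$$
$$P_n(\cos\theta)=(2/\theta)^{d/2}\big\{J_{d/2}(n\theta)+o((n\theta)^{-1/2})\big\}\qquad(\theta\to0,\ \liminf n\theta>0).\tag{5.2}$$
From (5.1),
$$\mathbb E_0[K^2;\theta>\varepsilon]\le CD/(n\varepsilon).\tag{5.3}$$
Therefore $\sigma^2\to2\|f\|^2$. If $\ell\to0$, the polynomial $2K/(N\sqrt D)$ is bounded on $[-1,1]$ by $2\sqrt D/N\to0$. Part (i) now follows from (2.2) and Corollary 2.2 with $G=[-1,1]$.

In cases (ii) and (iii), take $k=2\sqrt\ell\,K/(N\sqrt D)$. Since $\ell/D\to0$, we have $N\|k\|_{op}\to0$ and $\sqrt\ell\,Q_N=U(k)+o_P(1)$. By (5.3),
$$N^2\mathbb E_0[k^2;\theta>\pi/2]\le CN^{-2/d}.$$
On $\theta\le\pi/2$, substitute $\theta=zN^{-2/d}$. Then (5.1) gives $|k|\le Cz^{-(d+1)/2}$. For each fixed $z>0$, (5.2) gives
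$$k=g_d\sqrt\ell\,z^{-d/2}J_{d/2}(\ell z)+o(1).$$
The main term is also bounded by $Cz^{-(d+1)/2}$. In the variable $z$, the measure $M\sin^{d-1}\theta\,d\theta$ has a density which is at most $z^{d-1}/2$ and tends to it.

Since $d\ge2$, the function
$$\psi(z^{-(d+1)/2})\,z^{d-1}=\min(z^{-2},z^{(d-3)/2})$$
is integrable on $(0,\infty)$. So Theorem 2.1 applies, and dominated convergence gives
$$\mathbb Ee^{isU(k)}=\exp\{\|f\|^2\Psi_\ell(s)\}+o(1).$$
The same domination shows that $\Psi_\ell(s)$ is continuous in $(\ell,s)$. This proves the convergence in (ii). The limit is infinitely divisible with a nonzero Lévy measure, so it is not Gaussian.

If $\ell\to\infty$, then, uniformly on compact subsets of $(0,\infty)$,
$$\sqrt{\ell z}\,J_{d/2}(\ell z)=\sqrt{2/\pi}\,\cos\big(\ell z-(d+1)\pi/4\big)+o(1).$$
The mean of $\Theta(x\cos\varphi)$ over a period of $\varphi$ is $J_0(x)-1$. We average the rapid oscillation on compact intervals, and use the domination outside them. This gives
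$$\Psi_\ell(s)\to\frac{c_d}2\int_0^\infty\Big\{J_0\big(s\sqrt{2/\pi}\,g_dz^{-(d+1)/2}\big)-1\Big\}z^{d-1}dz=-\Lambda_d|s|^{2d/(d+1)},$$
which proves (iii).

The last assertion follows by taking subsequences and applying the convergence of types theorem. ∎

On $S^2$, where $D=(n+1)^2$, the condition $\alpha<1/7$ of [10] can thus be replaced by $n=o(N)$, and by nothing weaker. When $n/N\to\infty$, the statistic $\sqrt{n/N}\,Q_N$ has a symmetric stable limit of index $4/3$.

## REFERENCES

[1] G. Ben Arous, L. Bogachev and S. Molchanov, Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132 (2005), 579–612.

[2] T. Cai, J. Fan and T. Jiang, Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.* 14 (2013), 1837–1864.

[3] P. de Jong, A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75 (1987), 261–277.

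[4] B. Ebner, E. García-Portugués and S. G. Meintanis, High-dimensional Sobolev tests on hyperspheres. Preprint, 2025.

[5] X. Fang and Y. Koike, Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34 (2024); arXiv:2009.00339.

[6] E. Giné, Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* 3 (1975), 1243–1266.

[7] P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14 (1984), 1–16.

[8] S. R. Jammalamadaka and S. Janson, Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.* 14 (1986), 1347–1358.

[9] A. B. J. Kuijlaars and W. Van Assche, The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99 (1999), 167–197.

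[10] J. R. León, Asymptotic behaviour of the quadratic measure of deviation of multivariate density estimates. *Ann. Inst. H. Poincaré B* 19 (1983), 297–309.

[11] H. N. Mhaskar and E. B. Saff, Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1 (1985), 71–91.

[12] A. Naumov, S. Samsonov, V. Spokoiny and V. Ulyanov, Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

[13] D. Paindaveine and T. Verdebout, On high-dimensional sign tests. *Bernoulli* 22 (2016), 1745–1769.

[14] H. Peng and A. Schick, Asymptotic normality of quadratic forms with random vectors of increasing dimension. *J. Multivariate Anal.* 164 (2018), 22–39.

[15] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart, Asymptotic normality of quadratic estimators. *Stochastic Process. Appl.* 126 (2016); arXiv:1512.02280.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
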